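# Near-Capacity Codes for the Exponential Token Timing Channel Are Nearly Quantal at High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how identical tokens must be released in order to approach the capacity of the Rose–Mian timing channel, with exponential first passage and no token loss. The load $\rho$ is the mean number of tokens launched per passage time. For large $\rho$ and long blocks, we prove that every input within a fraction $\varepsilon$ of capacity becomes a train of instantaneous bursts when its tokens are shifted by an average of $O(\sqrt\varepsilon)$ inter-burst intervals. For small $\varepsilon$, most tokens then lie in bursts of size of order $\rho^{2/3}$. Inputs that maximize information per unit time need no shifting, and they carry at least $1/3-o(1)$ nats per burst on average. Smooth release is costly: a launch intensity limited to $\beta$ times its average forfeits at least a fraction $c/\beta^2$ of capacity, uniformly over large loads. The proofs rest on an inequality for arbitrary inputs, which measures the information gained when neighboring bursts exchange tokens at random.

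## I. Introduction

A cell can let a signaling molecule seep out at a modulated rate, or it can store the molecule and discharge thousands of copies at once. The designer of a molecular transmitter has the same choice. Three styles of signaling are commonly studied:

- *Concentration:* the release rate follows a waveform.
- *Individual timing:* each token has its own release time.
- *Quantal release:* tokens leave in bursts, whose times and sizes carry the message.

The token timing channel of Rose and Mian [1], [2] contains all three, so it can decide among them. Those authors identified the difficulty. Independent launches increase the entropy of the arrivals, while coincident launches reduce the information lost through reordering. They suggested that the best compromise lies on the boundary of the set of input distributions, but could not locate it.

We show that for exponential first passage at high load, the compromise is quantal release, with a quantum of order $\rho^{2/3}$ tokens. The conclusion applies approximately to every long reliable code near capacity.

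We first place the question in context and fix the model. We then introduce a random process that merges launches into bursts, and prove a lower bound on the information it creates (Theorem 3). The main consequences are Theorems 8–10.

## II. Quantal Release

### A. Release in bursts: a natural world perspective

Transmitter release at the neuromuscular junction has long been known to occur in packets [3]. Information-theoretic studies such as [4] take discrete signaling events as given and ask how to use them efficiently. Here the transmitter has no packaging constraint, and grouping tokens saves no energy. Bursts arise from the maximization of information alone.

### B. Optimal inputs: an engineering perspective

For the single-server exponential queue, Poisson launches are optimal [5], so tokens can be sent one at a time. The token channel is an infinite-server queue. The capacity lower bound of [1] uses independent launches and stays bounded as $\rho$ grows, whereas the upper bound of [1], [2] grows linearly. Farsad, Murin, Eckford and Goldsmith [6] analyze simultaneous release, but impose it as part of the model.

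The closest scaling result concerns the grabbag channel, a discrete-time well-mixed store of $m$ colored balls. Chen and Sakai [7], completing work of Berger and Zhang, show that its capacity per ball has order $m^{-2/3}$ for a fixed number of colors. We need the analogous estimate as an auxiliary result, in a form that depends on the number of bursts, and we include a proof.

Classical structure theorems show that optimal scalar inputs are discrete [8], [9]. Closer in spirit to our work, Mattingly, Transtrum, Abbott and Machta [10] found numerically that information-maximizing priors favor low-dimensional boundaries of a parameter space. Shamai and Verdú [11] relate the statistics of good codes to optimal inputs. Our argument is quantitative, and it works without knowing the optimal input or the value of capacity.

### C. Model distillation

Following [1], tokens are identical and move independently. Each arrives exactly once, and there is no feedback. First passage is exponential, as in the capacity bounds of [1]. This describes uptake from a well-mixed compartment.

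## III. Mathematical Formulation

| Symbol | Meaning |
|---|---|
| $\lambda,\ 1/\mu,\ \rho=\lambda/\mu$ | Launch rate, mean passage time, load |
| $x$, $X$ | Schedule (a multiset of $M$ launch times in $[0,\tau]$), and input (a random schedule) |
| $Y=(s_1<\dots<s_M)$ | Ordered arrivals, written $\vec{\mathbf S}$ in [1] |
| Burst | All tokens launched at one instant, possibly only one |
| Gap | Open interval between consecutive bursts |
| $K(x)$ | Number of bursts |
| $N(t),\ n(t)$ | Number of tokens in transit, and its mean given $x$ (both right-continuous) |

Write $I(X)=I(X;Y)$, in nats. Let $C(M,\tau)$ be its supremum over inputs, and put
$$C_t=C_t(\lambda)=\lim_{\tau\to\infty}C(\lfloor\lambda\tau\rfloor,\tau)/\tau .$$
This is the capacity per unit time of [1]. Theorem 6 verifies that the limit exists. By Fano's inequality, a uniformly chosen codeword from a code of rate $\mathsf R$ and error probability $p$ has $I(X)\ge(1-p)\mathsf R\tau-\log2$. Results about inputs therefore apply to codes.

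**In all proofs, and throughout Sections III and IV, we take $\mu=1$, so that $\lambda=\rho$.** Multiplying $\mu$ by a factor is equivalent to stretching the schedule by that factor. The letter $c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. We use
$$\varphi(v)=v\log v,\qquad \ell(v,w)=v\log\frac vw-v+w,\qquad 0\le \ell(v,w)\le\frac{(v-w)^2}{w}.$$

A token launched at $a$ is in transit at $t$ with probability $p_a(t)=e^{-(t-a)}\mathbf 1\{t\ge a\}$. This is also its arrival density, and $n=\sum_{a\in x}p_a$.

Let $F_x(y)$ count the assignments of tokens to arrivals in which no token arrives before its launch. Writing $\Sigma$ for the sum of the entries, the output density is
$$W_x(y)=e^{\Sigma x-\Sigma y}F_x(y).$$
Given $x$ and $Y$, the true assignment is uniform among those counted [1]. Equivalently, each arrival in turn is matched to a uniformly chosen token in transit. Hence $F_x(Y)=\prod_kN(s_k-)$. Arrivals have conditional intensity $N(t-)$, so the *ordering entropy* of [1] is
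$$\mathcal H(x)=E_x\log F_x(Y)=\int_0^\infty E_x\varphi(N(t))\,dt.$$

Write $z+a$ for the schedule $z$ with one more launch at $a$. Adding a launch adds an independent Bernoulli variable to $N(t)$. Therefore
$$\mathcal H(z+a+b)-\mathcal H(z+a)-\mathcal H(z+b)+\mathcal H(z)=\int p_ap_b\,\psi_z\,dt, \tag{1}$$
where $\psi_z(t)=E_z[\varphi(N(t)+2)-2\varphi(N(t)+1)+\varphi(N(t))]$. This second difference averages $\varphi''(v)=1/v$ against a triangular density centered at $N(t)+1$. Jensen's inequality gives
$$\psi_z(t)\ge \frac1{1+E_zN(t)}. \tag{2}$$

We need two further facts.

*Sufficiency.* The arrivals in $[0,\tau]$ are sufficient for $X$. At time $\tau$ the number of remaining tokens is known, and their residual delays are independent exponentials.

*Continuity.* For fixed $M$ and bounded launch times, $I(X)$ is continuous under weak convergence of the input law. Indeed, for almost every $y$, the bounded function $x\mapsto W_x(y)$ is continuous almost everywhere under the limiting law. The output densities thus converge almost everywhere. They are bounded by $M!e^{M\tau-\Sigma y}$, so their entropies converge. Applied to point masses, the same argument shows that the conditional entropy is continuous in $x$.

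## IV. Information Theoretic Analysis

### A. The Exchange Process

For a gap $(a,b)$ of $x$, set
$$\theta=e^{-(b-a)},\qquad n_a=n(a)\ge1,\qquad \omega=\frac35\,\frac{n_a\theta^2}{1-\theta}. \tag{3}$$
Let $x^-$ result from moving one token from $b$ to $a$, and let $x^+$ result from moving one from $a$ to $b$.

The *exchange process* $(X_u)_{0\le u\le1}$ is a Markov jump process on schedules, with $X_0=X$. At auxiliary time $u$, each gap makes each of its two moves at the rate (3) computed from the stretched schedule $e^uX_u$. Stretching can only lower this rate.

A burst that loses its last token disappears permanently, so $K(X_u)$ is nonincreasing. The mechanism resembles the loss of alleles under neutral genetic drift [12].

### B. Information Gained by Stretching

In this subsection and the next, $X$ has finite support. Define $Z(y)=E[e^{\Sigma X}F_X(y)]$ and the information density $\iota(x,y)=\log(e^{\Sigma x}F_x(y)/Z(y))$. Then $I(X)=E\,d(X)$, where
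$$d(x)=E_x\iota(x,Y)=\Sigma x+\mathcal H(x)-E_x\log Z(Y). \tag{4}$$

For $s<s_k$, let $y^{k\to s}$ be $y$ with $s_k$ replaced by $s$, and put
$$\alpha_k(s)=\frac{F_x(y^{k\to s})}{F_x(y)},\qquad \bar\alpha_k(s)=\frac{Z(y^{k\to s})}{Z(y)}.$$
The first ratio is the probability, given $x$ and $y$, that arrival $k$ was launched by time $s$. By Bayes' rule, the second is its posterior mean given $Y=y$. Both lie in $[0,1]$. Define the estimation loss
$$L=E\sum_k\int_0^{s_k}\ell(\alpha_k(s),\bar\alpha_k(s))\,ds .$$

Under expectation, integration against $\sum_k\alpha_k(s)\,ds$ is integration over the transit interval of each token. Since a token's survival function equals its arrival density,
$$E_x\sum_k\int_0^{s_k}\alpha_k(s)f(Y^{k\to s})\,ds=M\,E_xf(Y) \tag{5}$$
for bounded $f$. The same interpretation gives
$$\sum_k\int_0^{s_k}\alpha_k\,ds=\Sigma Y-\Sigma X,\qquad E\sum_k\int_0^{s_k}\alpha_ke^{(s_k-s)/2}ds=2M.$$
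Use $2\sqrt{\bar\alpha}\le\bar\alpha e^{v/2}+e^{-v/2}$ with $v=s_k-s$. With the convention $0/0=0$, we get
$$E\sum_k\int_0^{s_k}\frac{\alpha_k}{\sqrt{\bar\alpha_k}}\,ds=E\sum_k\int_0^{s_k}\sqrt{\bar\alpha_k}\,ds\le2M. \tag{6}$$

The next identity is an analogue of the information–estimation relations for Poisson channels [13], [14].

**Theorem 1 (The Stretching Identity).** *For finitely supported $X$, $\ \frac{d}{du}I(e^uX)\big|_{u=0}=L$.*

**Proof.** Differentiate in $\mu$ at $1$. The information density takes finitely many values, each smooth in $\mu$, and its derivative has mean zero. The score of $W_X$ is $M-(\Sigma Y-\Sigma X)$. By (5), the derivative of $I$ is
$$E\big[(M-\Sigma Y+\Sigma X)\,\iota\big]=E\sum_k\int_0^{s_k}\alpha_k\,[\iota(X,Y^{k\to s})-\iota(X,Y)]\,ds.$$
The bracket equals $\log(\alpha_k/\bar\alpha_k)$. The linear terms of $\ell$ have mean zero. ∎

### C. Information Gained by Exchange

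**Theorem 2 (Exchange Across One Gap).** *Let $(a,b)$ be a gap of $x$, and suppose the finite support of $X$ contains $x$, $x^-$ and $x^+$. Put $\Delta=d(x^-)+d(x^+)-2d(x)$. For every $\rho\ge2$,*
$$\omega\Delta\ \ge\ \frac13-\int_a^b\Big\{c\log\rho+E_x\sum_{k:\,s_k>s}\Big[\ell(\alpha_k,\bar\alpha_k)+\frac{\alpha_k}{\rho\sqrt{\bar\alpha_k}}\Big]\Big\}ds .$$

**Proof.** Write $x=z+a+b$, singling out one token at each end of the gap. Let $r$ be the arrival index of the token at $b$. Put
$$N=N(a),\qquad R=N(b-),\qquad m=\theta N.$$
Given $N$, the variable $R$ is binomial with mean $m$ and variance $m(1-\theta)$.

For $s_k>b$, sequential uniform matching gives
$$\pi_k:=P_x(r=k\mid Y)=\frac1{N(s_k-)}\prod_{b<s_j<s_k}\Big(1-\frac1{N(s_j-)}\Big).$$
Every token in transit at $b$ has this same chance of being arrival $k$. Thus $\alpha_k(s)=R\pi_k$ for $s\in(a,b)$. Define $\zeta(s)=\bar\alpha_r(s)/\pi_r$, which is positive because $x^-$ is in the support. Homogeneity of $\ell$ gives
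$$E_x\,\ell(R,\zeta(s))\le E_x\sum_{k:\,s_k>s}\ell(\alpha_k(s),\bar\alpha_k(s)). \tag{7}$$

*Step 1: an exact formula for $\Delta$.* A token launched at $a$ either arrives in the gap, with density $p_a$, or behaves as if launched at $b$. Hence
$$(E_{x^-}-E_x)\log Z=\int_a^bp_a(s)\,E_x\log\bar\alpha_r(s)\,ds,$$
$$(E_x-E_{x^+})\log Z=\int_a^bp_a(s)\,E_{x^+}\log\bar\alpha_r(s)\,ds .$$

The law of $(Y,r)$ under $x^+$ is its law under $x$, conditioned on the token from $a$ surviving to $b$. That event has probability $\theta$, and conditional probability $R/N$ given $(Y,r)$. So the likelihood ratio is $R/m$.

By (1),
$$\mathcal H(x^-)+\mathcal H(x^+)-2\mathcal H(x)=\Gamma+(1-\theta)^2\int p_b^2\psi_z,\qquad \Gamma=\int_a^bp_a^2\psi_z .$$

The formula for $\pi_r$ is the same under $x$ and $x^+$. Also, $\pi_r$ is the number of assignments with the token at $b$ and its arrival deleted, divided by the total number. Using (1) again,
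$$(E_x-E_{x^+})\log\pi_r=[\mathcal H(z+a)-\mathcal H(x)]-[\mathcal H(z+b)-\mathcal H(x^+)]=(1-\theta)\int p_b^2\psi_z .$$

Substitute these identities in (4), writing $\log\bar\alpha_r=\log\zeta+\log\pi_r$. Since $\int_a^bp_a=1-\theta$, the terms containing $\int p_b^2\psi_z$ cancel. We obtain
$$\Delta=\Gamma-\int_a^bp_a(s)\,E_x\big[(1-R/m)\log\zeta(s)\big]\,ds. \tag{8}$$

On the gap, $1+E_zN(t)\le n_a$. So (2) gives $\Gamma\ge(1-\theta^2)/(2n_a)$, and
$$\omega\Gamma\ge\tfrac35\theta^3\ge\tfrac35-2(b-a). \tag{9}$$

It remains to bound the mean of $w(1-R/m)\log\zeta$, where $w=\omega p_a(s)\le\omega$. We condition on $N$.

*Step 2: the case $N\ge0.95\,n_a$.* Let $\kappa=1-1/e$, which exceeds $0.6/0.95$. Then $w/m\le\kappa\theta/(1-\theta)$. Define
$$\tilde R=R+w(1-R/m)=m+(w/m-1)(m-R).$$
This has conditional mean $m$.

If $w<m$, then $\tilde R$ is a fixed convex combination of $R$ and $m$. It is nonnegative, and $E[\varphi(\tilde R)-\varphi(R)\mid N]\le0$ by convexity.

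If $w\ge m$, then $R\le N$ implies $\tilde R/m-1\ge-\kappa$, so again $\tilde R\ge0$. Let $h(v)=\varphi(1+v)-v$. The ratio $h(v)/v^2=\int_0^1\frac{1-t}{1+tv}\,dt$ is decreasing, and $h(-\kappa)=1-2/e$. Since $E[\varphi(R)\mid N]\ge\varphi(m)$,
$$E[\varphi(\tilde R)-\varphi(R)\mid N]\le m\,E[h(\tilde R/m-1)\mid N]\le\frac{h(-\kappa)}{\kappa^2}\Big(\frac wm\Big)^2(1-\theta)\le\Big(1-\frac2e\Big)\frac{\theta^2}{1-\theta}.$$

In both cases, $\ell(\tilde R,\zeta)\ge0$ rearranges to
$$(\tilde R-R)\log\zeta\le\ell(R,\zeta)+\varphi(\tilde R)-\varphi(R)-(\tilde R-R).$$
Because $(b-a)\theta\le1-\theta$, we conclude that
$$E_x[w(1-R/m)\log\zeta\mid N]\le E_x[\ell(R,\zeta)\mid N]+\frac{1-2/e}{b-a}. \tag{10}$$

*Step 3: the case $N<0.95\,n_a$.* By Chernoff's bound, this event has probability at most $e^{-n_a/800}$.

Given $N$ and $R$, the mean of $-\log\pi_r$ is $\mathcal H(z_R+b)-\mathcal H(z_R)$. Here $z_R$ consists of $R$ launches at $b$ together with the launches of $z$ at or after $b$. By (1) and (2), this mean is nondecreasing in $R$. The factor $1-R/m$ is decreasing in $R$ and has conditional mean zero. Hence the part $-\log\pi_r$ of $\log\zeta$ makes a nonpositive contribution.

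For the other part, use $w(R/m-1)\le n_a\mathbf 1\{R\ge1\}$ and $2\log v\le v$:
$$w(1-R/m)\log\bar\alpha_r\le n_a\mathbf 1\{R\ge1\}\log\frac1{\bar\alpha_r}\le2n_a\log(\rho n_a)+\frac{R}{\rho\sqrt{\bar\alpha_r}} .$$
Now $\sup_{v\ge1}v\log(\rho v)e^{-v/800}\lesssim\log\rho$. The total contribution of this case is therefore at most
$$c\log\rho+\rho^{-1}E_x\sum_{k:\,s_k>s}\alpha_k/\sqrt{\bar\alpha_k}. \tag{11}$$

Combine (7)–(11), and note that $\frac35-(1-\frac2e)>\frac13$. ∎

### D. The Coalescence Inequality

When Theorem 2 is summed over gaps and averaged, its estimation terms total at most $L$. By Theorem 1, stretching recovers exactly this amount.

**Theorem 3 (The Coalescence Inequality).** *Let $\rho\ge2$, $\tau\ge1$ and $M\le\rho\tau$. For every input $X$ and every $0\le u\le1$,*
$$I(e^uX_u)\ \ge\ I(X)+\frac13\,\mathcal K_u-c\,u\,\tau\log\rho,\qquad \mathcal K_u=\int_0^uEK(X_v)\,dv .$$

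**Proof.** Suppose first that $X$ has finite support. The reachable schedules form a finite set, closed under the moves, and each has positive probability when $u>0$. So $I(e^uX_u)$ is continuous for $u\ge0$ and continuously differentiable for $u>0$.

The derivative of mutual information with respect to the probability of $x$ is $d(x)-1$. Apply the forward equation and Theorem 1 to the input $e^uX_u$, followed by Theorem 2 and (6):
$$\frac d{du}I(e^uX_u)=E\sum_{\rm gaps}\omega\Delta+L\ \ge\ \frac{EK(X_u)-1}3-c\,e^u\tau\log\rho-\frac{2M}\rho .$$
Integration proves the claim.

For general $X$, choose finitely valued inputs converging almost surely to $X$, each with the same ordered list of burst sizes as $X$. The jump rates are continuous in the distinct burst times. Thus the laws of the evolved inputs converge weakly, and their mean burst counts converge. Continuity of $I$ completes the proof. ∎

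Let $\mathsf D(x,x')=\sum_i|t_i-t_i'|$, where $t_i$ and $t'_i$ are the sorted launch times of the two schedules.

**Theorem 4 (Displacement Under Exchange).** *For every input and $0\le u\le1$,*
$$E\,\mathsf D(X,X_u)\le2\sqrt{M\mathcal K_u}+\sqrt{M\tau u}.$$

**Proof.** Let $n_u$ be the profile $n$ of the unstretched schedule $X_u$. A move changes it by $\pm v$, where $v=p_a-p_b$. The two signs have equal rates, at most the unstretched $\omega$. Hence $n_u(t)$ is a martingale in $u$.

Since $n(t)\ge n_ap_a(t)$,
$$\int[\varphi(n+v)+\varphi(n-v)-2\varphi(n)]\le2\int\frac{v^2}n\le\frac{2(1-\theta)}{n_a\theta}\le\frac2\omega .$$
It follows that $E\int\ell(n_u,n_0)\le2\mathcal K_u$. Both profiles have mass $M$, so Pinsker's inequality gives $E\int|n_u-n_0|\le2\sqrt{M\mathcal K_u}$.

The martingale $B_u(t)=\int_0^tn_u$ has jumps of squared $L^2$ norm at most $(1-\theta)^2(b-a+\frac12)$. Multiplied by $2\omega$, this is at most $n_a(1-\theta)=\int_a^bn$. Summing over gaps gives $E\int(B_u-B_0)^2\le Mu$.

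Finally, the number of launches by time $t$ is $n_u(t)+B_u(t)$. The distance $\mathsf D$ is the $L^1[0,\tau]$ distance between these counting functions. Apply the triangle and Cauchy–Schwarz inequalities. ∎

### E. Capacity Bounds in Terms of Bursts

The next proof uses adaptive dyadic partitions in the manner of Birman and Solomjak [15].

**Theorem 5 (Few Bursts Carry Little Information).** *If $\rho\ge2$, $\tau\ge1$ and $M\le\rho\tau$, then*
$$I(X)/\tau\lesssim\log\rho+\min\{\rho^{1/3},(\rho\,EK/\tau)^{1/4}\}.$$

**Proof.** Let $\Theta$ be a countably valued function of $X$ that specifies a profile $f\ge n$. Compare the arrivals in $[0,\tau]$ with a Poisson process of intensity $f$. By the point-process likelihood formula [16], their relative entropy is $E\int_0^\tau\ell(N,f)$. Also,
$$E_x\ell(N,f)=E_x\ell(N,n)+\ell(n,f)\le1+\ell(n,f),$$
because $\operatorname{Var}_xN\le n$. For $f\ge n$ we have $\ell(n,f)\le2(\sqrt f-\sqrt n)^2$. Therefore
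$$I(X)\le H(\Theta)+\tau+2E\int_0^\tau(\sqrt f-\sqrt n)^2. \tag{12}$$

We construct $\Theta$ on each window $[j,j+1)$. There, $v(t)=\sqrt{e^{t-j}n(t)}$ is a nondecreasing step function. It has at most $k$ jumps, where $k$ counts the bursts in the window. It is bounded by $V=1+\lfloor\sqrt{e\,n(j+1)}\rfloor$. Summed over windows, $\sum V^2\lesssim\rho\tau$.

Starting from the window, bisect a half-open dyadic interval $J$ of length $2^{-i}$ whenever
$$z_J:=2^{-i/2}(\sup_Jv-\inf_Jv)>1.$$
At each node, record whether it is bisected. Also record the integers $\lfloor2^{-i/2}\inf_Jv\rfloor$ and $\lceil2^{-i/2}\sup_Jv\rceil$.

Recording $V$ and the root costs $O(\log(1+V))$ nats. Given the record of $J$, each integer of a child has at most $z_J+5$ possible values. Each bisection thus costs $O(\sqrt{z_J})$ nats.

On a leaf, let $\tilde v$ be the recorded upper bound for $v$, and set $f=e^{-(t-j)}\tilde v^2$. The leaf contributes at most $4$ to the integral in (12).

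Suppose $k_i$ nodes are bisected at depth $i$. Their values $z_J$ sum to at most $V2^{-i/2}$, and each contains a jump. Hence
$$k_i\le\min\{2^i,k,V2^{-i/2}\}\le\min\{2^i,k_*\},\qquad k_*=\min\{k,V^{2/3}\}.$$
By Cauchy–Schwarz, the total cost of the window is at most a constant times
$$\log(1+V)+\sum_i\big(k_iV2^{-i/2}\big)^{1/2}\lesssim\log(1+V)+V^{1/2}k_*^{1/4}.$$
Sum over windows, take expectations, and apply Jensen's and Hölder's inequalities. ∎

**Theorem 6 (Order and Slope of Capacity).** *The limit $C_t$ exists and is nondecreasing and concave. For $\rho$ above an absolute constant, $C_t(\rho)\asymp\rho^{1/3}$, and there is $\sigma\gtrsim\rho^{-2/3}$ such that*
$$C(m,\tau)\le\tau C_t(\rho)-\sigma(\rho\tau-m)+o(\tau) \tag{13}$$
*as $\tau\to\infty$, uniformly in $0\le m\le\rho\tau$.*

**Proof.** The function $C(M,\tau)$ is nondecreasing in $\tau$. By sufficiency it is also nondecreasing in $M$, since spare tokens can be launched at $\tau$.

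Concatenate independent blocks of $M$ tokens, separated by guard intervals $\gamma=\sqrt\tau$. A block starts with an empty channel with probability at least $1-M/(e^\gamma-1)$. The receiver observes this event, and it is independent of the block's input. Each block therefore contributes a fraction $1-o(1)$ of its own information. This shows that the lower and upper limits defining $C_t$ agree. Alternating blocks of two loads gives midpoint concavity, and hence concavity.

Theorem 5 gives $C_t\lesssim\rho^{1/3}$. For the reverse bound, take $B=\lceil6\rho^{2/3}\rceil$ and slots of length $h=B/\rho\le1$. In each slot, launch $B$ tokens at the start or at the end, according to an independent fair bit.

Given the bits up to and including the current one, the arrival count in a slot is a sum of independent Bernoulli variables. Its mean is at most $B+B(1-e^{-h})\sum_{i\ge0}e^{-ih}=2B$. The current bit changes this mean by at least $Bh/2$. By Chebyshev's inequality, a threshold test that knows the earlier bits errs with probability at most $32/(Bh^2)<1/6$. The chain rule and Fano's inequality give $C_t\gtrsim1/h\gtrsim\rho^{1/3}$.

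For a large absolute constant $J$, the chord of $C_t$ over $[\rho,J\rho]$ now has slope $\sigma\gtrsim\rho^{-2/3}$. Concavity gives $C_t(\rho')\le C_t(\rho)-\sigma(\rho-\rho')$ for $\rho'\le\rho$. Rounding $m/\tau$ upward to an arbitrarily fine finite grid yields (13). ∎

**Theorem 7 (Oversized Bursts Waste Tokens).** *Let $\rho$ exceed an absolute constant, let $\tau$ be sufficiently large given $\rho$, and let $M\le\rho\tau$. Suppose $I(X)\ge(1-\eta)\tau C_t(\rho)$ with $\eta\ge0$. For every $A\ge1$, the expected fraction of tokens in bursts larger than $A\rho^{2/3}$ is at most*
$$c\,(\eta+A^{-1/4}+\rho^{-1/3}\log\rho).$$

**Proof.** Split $X$ into the oversized bursts $X^{\rm big}$ and the remainder $X^{\rm rest}$, which has $M'$ tokens. Observing their arrivals separately can only help, and the two outputs are independent given $X$. So $I(X)\le I(X^{\rm big})+I(X^{\rm rest})$.

Conditioning on $M'$ costs at most $\log(M+1)=o(\tau)$ in each term. The schedule $X^{\rm big}$ has at most $\tau\rho^{1/3}/A$ bursts. Apply Theorem 5 to it, and (13) to the remainder:
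$$\sigma(\rho\tau-EM')\le\eta\tau C_t+c\tau\big(\log\rho+A^{-1/4}\rho^{1/3}\big)+o(\tau).$$
Divide by $\sigma\rho\tau$, and use $EM'/M\ge EM'/(\rho\tau)$. ∎

## V. Results

We restore $\mu$ in the statements. The threshold $\rho_0$ is an absolute constant.

**Theorem 8 (Every Near-Capacity Input Is Nearly Quantal).** *Let $\rho\ge\rho_0$ and $0<\varepsilon\le1/2$. Let $M$ be sufficiently large given $\rho$ and $\varepsilon$, and put $\tau=M/\lambda$. Every input with $I(X)\ge(1-\varepsilon)\tau C_t$ can be coupled to an $M$-token schedule $X'$ on $[0,\tau]$ with the following properties.*

*(a) The mean displacement per token satisfies*
$$E\,\mathsf D(X,X')/M\le c\sqrt\varepsilon\,\mu^{-1}\rho^{-1/3}.$$

*(b) The burst rate satisfies $EK(X')/\tau\asymp\mu\rho^{1/3}$.*

*(c) For every $A\ge1$, the expected fraction of tokens of $X'$ in bursts of size outside $[\rho^{2/3}/A,\ A\rho^{2/3}]$ is at most*
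$$c\,(\varepsilon+A^{-1/4}+\rho^{-1/3}\log\rho).$$

**Proof.** Take $X'=X_\varepsilon$. The stretched input $e^\varepsilon X'$ has load at most $\rho$, so
$$I(e^\varepsilon X')\le e^\varepsilon\tau C_t+o(\tau).$$
Theorems 3 and 6 then give, for large $M$,
$$\mathcal K_\varepsilon\le3(e^\varepsilon-1+\varepsilon)\tau C_t+c\,\varepsilon\tau\log\rho+o(\tau)\lesssim\varepsilon\tau\rho^{1/3}.$$
Theorem 4 proves (a). Since $K(X_u)$ is nonincreasing, $EK(X')\le\mathcal K_\varepsilon/\varepsilon$, which is the upper bound in (b).

Theorem 3 also gives
$$I(e^\varepsilon X')\ge(1-\varepsilon)\tau C_t-c\,\varepsilon\tau\log\rho.$$
For $\rho\ge\rho_0$ the right side is $\gtrsim\tau\rho^{1/3}$, so Theorem 5 gives the lower bound in (b).

The same inequality lets us apply Theorem 7 to $e^\varepsilon X'$ with $\eta=c\varepsilon$. This handles the large bursts in (c). Bursts smaller than $\rho^{2/3}/A$ contain at most $EK(X')\rho^{2/3}/A\lesssim M/A$ tokens on average. ∎

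Call an input and deadline *rate-optimal* if they maximize $I(X)/\tau$ for the given $M$, subject to the power constraint $M/\tau\le\lambda$. A maximizer exists by weak compactness, continuity of $I$, and the bound $I\le M\log(1+\mu\tau/e)$ from [2, Theorem 1]. By monotonicity of $C(M,\tau)$, its rate tends to $C_t$ as $M\to\infty$.

**Theorem 9 (Rate-Optimal Inputs Are Exactly Quantal).** *If $M\ge\rho\ge2$, every rate-optimal input satisfies*
$$EK(X)\le3\,I(X)+c\,\mu\tau\log\rho. \tag{14}$$
*If also $\rho\ge\rho_0$ and $M$ is sufficiently large given $\rho$, then (b) and (c) of Theorem 8 hold for $X$ itself, with $\varepsilon=0$.*

**Proof.** Optimality gives $I(e^uX_u)\le e^uI(X)$. Insert this in Theorem 3, divide by $u$, and let $u\downarrow0$. Bounded convergence gives $\mathcal K_u/u\to EK(X)$, which proves (14).

For large $M$ we have $I(X)/\tau=C_t+o(1)\asymp\rho^{1/3}$. Part (b) follows from (14) and Theorem 5. Theorem 7 controls the large bursts. By (13), $M/\tau\to\rho$, so (b) controls the small bursts as before. ∎

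Thus, at high load and for long blocks, an optimal transmitter conveys between $1/3-o(1)$ and $O(1)$ nats per burst. Only a fraction $O(\rho^{-2/3})$ of its tokens are launched alone.

**Theorem 10 (The Price of Smooth Release).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\rho\ge\rho_0$, $\beta\ge1$, $q=c_1\rho^{2/3}$ and $\tau=M/\lambda$, with $M$ sufficiently large given $\rho$ and $\beta$. Suppose that one of these conditions holds:*

*(i) After discarding at most $M/4$ tokens on average, every closed interval of length $h\ge0$ contains at most $q+\beta\lambda h$ launches.*

*(ii) Given the message, the launch times are independent, and their densities sum to at most $\beta\lambda$.*

*Then*
$$I(X)/\tau\le(1-c_2\beta^{-2})\,C_t .$$

**Proof.** Assume (i), and suppose $I(X)\ge(1-\varepsilon)\tau C_t$. Take $X'$ from Theorem 8 and match tokens in sorted order. If a burst of $X'$ receives $j$ retained tokens, their total displacement is at least
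$$\int_0^\infty(j-q-2\beta\rho v)_+\,dv=\frac{(j-q)_+^2}{4\beta\rho}.$$
By Theorem 8(b), we can fix $c_1$ so that $q\,EK(X')\le M/4$. Then $E\sum_{\rm bursts}(j-q)_+\ge M/2$, and Cauchy–Schwarz gives
$$E\,\mathsf D(X,X')\ge\frac{M^2}{16\beta\rho\,EK(X')}\gtrsim\frac{M\rho^{-1/3}}\beta .$$
This contradicts Theorem 8(a) when $\varepsilon$ is a sufficiently small constant times $\beta^{-2}$.

Under (ii), divide time into cells of length $q/(16\beta\rho)$. Discard all tokens in cells containing more than $q/2$. We may assume $q\ge4$. Markov's inequality then shows that each token is discarded with probability at most $1/4$. The remaining tokens satisfy (i) with $8\beta$ in place of $\beta$. ∎

## VI. Discussion & Conclusion

### A. Engineering Implications

**Timing and Concentration:** Rose and Mian observed that concentration signaling cannot exceed the timing capacity, and asked for a quantitative comparison. At high load, Theorem 10 shows that bounded release intensity loses a fixed fraction of capacity. This holds even when the receiver measures every arrival exactly.

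**Transmitter Design:** Full capacity requires only $O(\mu\rho^{1/3})$ release events per unit time at high load, although $\mu\rho$ tokens are sent. Theorem 5 shows that a smaller order of events is insufficient.

**Limits of the Analysis:** The constants, including $\rho_0$, have not been optimized. We identify the scale of the bursts, but not their joint law of times and sizes. The cancellation in (8) uses memorylessness, so other first-passage laws and token loss are not covered.

### B. Biological Implications

In this model, packaging follows from information efficiency alone. It gives three scaling predictions for a heavily loaded, well-mixed, lossless link operating near capacity:

- The typical quantum grows as the two-thirds power of the load.
- Release events per passage time grow as the one-third power of the load.
- The information per event stays between two constants.

Whether any secretory system operates in this regime is an experimental question.
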